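\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathcal C}
\newcommand{\B}{\mathfrak B}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\LL}{\mathcal L}
\newcommand{\bV}{\mathbf V}
\newcommand{\bM}{\mathbf M}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ex}{ex}

\title{Basis Dependence and a Square-Root Law for the Leakage of\\ MRD-Code-based Universal Secure Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal secure network coding based on an $\mathbb F_{q^m}$-linear MRD code hides $k$ uniform secret packets among $n$ packets of length $m$. It is known to leak when the eavesdropper re-selects her links in every time slot. We ask how much it leaks, and show that the answer depends strongly on the basis of $\mathbb F_{q^m}$, which has no effect when the links are fixed. Every MRD code has a basis in which one re-selected link reveals at least $\lfloor m/(n-k+1)\rfloor$ symbols. In contrast, for fixed $q,n,k$ and $m\to\infty$, every MRD code in almost every basis has worst-case leakage $\sqrt{m\log_q N}+O(1)$ to $n-k$ re-selected links, where $N$ is the number of $k$-dimensional subspaces of $\mathbb F_q^n$, and has bounded leakage to fewer links. For $q\equiv1\pmod{m^2}$ we also give a Gabidulin code with two explicit bases, related by a discrete Fourier transform. With $n-k$ links, it leaks at least $\min\{k,n-k\}(m-n+1)$ symbols in the first and at most $\sqrt{mk(n-k)}+k(n-1)$ in the second.
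\end{abstract}

\section{Introduction}

In network coding~\cite{ACLY}, intermediate nodes forward combinations of the packets they receive. Secure network coding~\cite{CY} adds randomness at the source so that a limited number of tapped links reveals nothing about the message. Silva and Kschischang~\cite{SK} achieved this for all linear network codes at once, by coset coding with a maximum rank distance (MRD) code~\cite{Gab} over $\mathbb F_{q^m}$. Their scheme carries $k$ secret packets in $n$ transmitted packets and is perfectly secure against any $n-k$ fixed links.

A packet is an element of $\mathbb F_{q^m}$, so it must be expanded in a basis and sent over $m$ time slots. Shioji, Matsumoto and Uyematsu~\cite{SMU} allowed the eavesdropper to change her links between slots. They showed that perfect security is then lost for every MRD code and every basis. Their theorem does not distinguish the loss of one symbol from the loss of nearly the whole secret. This suggests our question: \emph{for a given MRD code, how much is leaked, and does the basis matter?}

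The basis turns out to change the order of magnitude of the leakage. Every MRD code has a basis with leakage linear in $m$. Our main result is that, for fixed $q,n,k$ and large $m$, a typical basis behaves very differently, and in the same way for every MRD code. Against $n-k$ re-selected links the worst-case leakage is $\sqrt{m\log_qN}$ up to an additive constant, where $N$ counts the $k$-dimensional subspaces of $\mathbb F_q^n$. Against fewer links it is bounded. The basis is chosen once and is public. Changing it affects neither the rate nor the perfect security against fixed links.

For fixed links, the leakage of linear coset schemes is described by generalized rank and matrix weights~\cite{KMU,MM} and by $q$-polymatroids~\cite{BDFH}. These quantities do not depend on the basis. Matsumoto and Hayashi~\cite{MH} analyzed random linear precoders, also for fixed links. Matsumoto~\cite{Mat} allowed changing links and used random hashing at rates below capacity. His estimate is an average over the hash function for each tapping pattern, whereas here the pattern is chosen after the code and basis are known. For a uniformly random $\mathbb F_q$-linear precoder, a union bound gives a square-root upper bound, but such a precoder does not guarantee security against $n-k$ fixed links. We keep an arbitrary given MRD code, randomize only the basis, and prove matching upper and lower bounds.

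The closest analogue of our main result that we know is due to Ascoli et al.~\cite{AFFMP}. By first and second moment arguments, they determined up to a constant factor the square-root size of the largest edgeless vertex-minor of a random graph. Our explicit construction uses folded Reed--Solomon codes~\cite{GR} and the folded Wronskian argument of Guruswami and Kopparty~\cite{GK}, with the sharper root count of Brakensiek et al.~\cite{BCDZ}.

Section 2 fixes notation and recalls the scheme. Section 3 defines the leakage and compares three bases for one Gabidulin code. Section 4 treats arbitrary MRD codes, and Section 5 concludes.

\section{Preliminaries}

\subsection{Extension Field}

Let $1\le k<n\le m$, and put
\[
d=n-k,\qquad F=\mathbb F_q,\qquad K=\mathbb F_{q^m}.
\]
Vectors are rows, and information is measured in $q$-ary symbols. An ordered $F$-basis $\B=(b_1,\dots,b_m)$ of $K$ has a dual basis $\B^*=(\beta_1,\dots,\beta_m)$ with respect to the trace $\Tr\colon K\to F$. Thus $x\in K^n$ is written as $\sum_tb_tx^{(t)}$ with $x^{(t)}=\Tr(\beta_tx)\in F^n$.

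Let $\G_\mu$ be the set of $\mu$-dimensional subspaces of $F^n$. Its size is
\[
N_\mu=\prod_{i=1}^{\mu}\frac{q^{n-\mu+i}-1}{q^i-1}=N_{n-\mu}.
\]
We often use $\prod_{i\ge1}(1-q^{-i})>1/4$. In particular, $F^r$ has at most $4q^{i(r-i)}$ subspaces of dimension $i$.

\subsection{Universal Secure Network Code}

Throughout, $\C\subset K^n$ is a $K$-linear $[n,d]$ MRD code with generator matrix $G$ and parity check matrix $H$. The secret $S$ is uniform on $K^k$. The sender draws $X$ uniformly subject to $XH^T=S$ and transmits $X^{(t)}$ in slot $t$. Hence $X$ is uniform on $K^n$.

Define $g\colon F^n\to P:=K^d$ by $g(v)=vG^T$. We need two facts from~\cite{Gab}. The dual code $\C^\perp$ is MRD, and
\begin{equation}\label{mrd}
\text{$g$ maps any $d$ or fewer $F$-independent vectors to $K$-independent vectors.}
\end{equation}
For a subspace $Y\subseteq F^n$, let $P_Y$ be the $K$-span of $g(Y)$. By \eqref{mrd},
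\begin{equation}\label{proper}
\dim_Fg^{-1}(Z)\le\dim_KZ\ \text{ for every $K$-subspace }Z\subsetneq P,
\qquad g^{-1}(P_Y)=Y\ \text{ if }\dim Y<d.
\end{equation}

\section{Leakage to the Stronger Eavesdropper}

\subsection{Model Definition}

We use the model of~\cite{SMU}. In slot $t$ the eavesdropper taps $\mu$ links, where $1\le\mu<n$, and learns $v\cdot X^{(t)}$ for all $v$ in the span $V_t$ of their global coding vectors. Universality means that every $V_t$ is allowed. Enlarging $V_t$ only helps her, so we take $V_t\in\G_\mu$. We call $\bV=(V_1,\dots,V_m)$ a \emph{pattern} and denote her observation by $W_\bV$.

\begin{definition}[worst-case leakage]
$\displaystyle\Lambda_\mu(\C,\B)=\max_{\bV\in\G_\mu^m}I(S;W_\bV)$.
\end{definition}

The universal $m$-strong security of~\cite{SMU} requires $\Lambda_\mu=0$. As for fixed links~\cite{KMU,MM}, the leakage is the dimension of an intersection. Put
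\[
\LL(\bV)=\Big\{(v_1,\dots,v_m)\in V_1\times\dots\times V_m:\ \sum_t\beta_tg(v_t)=0\Big\}.
\]
Through $u=\sum_t\beta_tv_t$, this is the space of all $u\in\C^\perp$ with $\Tr(b_tu)\in V_t$ for every $t$.

\begin{lemma}\label{leak}
We have $I(S;W_\bV)=\dim_F\LL(\bV)$. Moreover, $\Lambda_\mu(\C,\B)\ge\mu$ and
\begin{equation}\label{dual}
\Lambda_\mu(\C,\B)=m(\mu-d)+\Lambda_{n-\mu}(\C^\perp,\B^*).
\end{equation}
\end{lemma}

\begin{proof}
The $F$-linear functionals of $X$ are $\Tr(u\cdot X)=\sum_tv_t\cdot X^{(t)}$, where $u=\sum_t\beta_tv_t\in K^n$. The secret determines those with $u\in\C^\perp$, and $W_\bV$ determines those with all $v_t\in V_t$. Since $X$ is uniform, the entropy of a space of functionals is its dimension. The mutual information is therefore the dimension of the intersection.

Given $\mu$ $F$-independent words $u\in\C^\perp$, let $V_t$ contain their $\mu$ coordinates $\Tr(b_tu)$. This shows $\Lambda_\mu\ge\mu$.

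Finally, $\LL(\bV)$ is the kernel of an $F$-linear map $\prod_tV_t\to K^d$, so its dimension is $m(\mu-d)$ plus that of the cokernel. A vector $y\in K^d$ is trace-orthogonal to the image exactly when the codeword $c=yG$ satisfies $\Tr(\beta_tc)\in V_t^\perp$ for all $t$. These codewords form the space $\LL$ for the code $\C^\perp$, the basis $\B^*$ and the pattern $(V_t^\perp)_t$.
\end{proof}

The bound $\Lambda_\mu\ge\mu$ contains the impossibility theorem of~\cite{SMU}. For a constant pattern with $\mu\le d$, \eqref{mrd} gives $\LL(\bV)=0$ in every basis, which is the security theorem of~\cite{SK}.

\subsection{Code Example}

Suppose that $q\equiv1\pmod{m^2}$. Let $\omega$ generate $F^\times$, and let
\[
\gamma=\omega^{(q-1)/m^2},\qquad\zeta=\gamma^m,\qquad\alpha^m=\omega.
\]
Then $\gamma$ has order $m^2$, $\zeta$ has order $m$, and $\alpha^q=\zeta\alpha$. So $\alpha$ has $m$ conjugates and $K=F(\alpha)$. Let $\C$ be the Gabidulin code with parity check matrix
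\[
H=\big((\alpha^j)^{q^i}\big)=(\zeta^{ij}\alpha^j)_{0\le i<k,\ 0\le j<n}.
\]
In this subsection the slots are numbered $0,\dots,m-1$. Consider the polynomial basis $\B_0=(\alpha^t)_t$, and the bases $\B_1=(b_t)_t$ and $\B_2=(b'_t)_t$ given by
\[
b_t=\frac1m\sum_{i=0}^{m-1}\gamma^{ti}\alpha^{-i},\qquad b'_t=\sum_{r=0}^{m-1}\zeta^{rt}b_r.
\]
These are bases because $(\gamma^{ti})$ and $(\zeta^{rt})$ are nonsingular Vandermonde matrices.

\begin{theorem}\label{explicit}
For $q\equiv1\pmod{m^2}$ and $1\le\mu\le d$, this code satisfies
\begin{align*}
\Lambda_\mu(\C,\B_0)&\ge k\mu\lfloor(m-n+1)/n\rfloor,\\
\Lambda_\mu(\C,\B_1)&\ge\min\{k,\mu\}\,(m-n+1),\\
\Lambda_\mu(\C,\B_2)&\le k(n-1)+
\begin{cases}\sqrt{mkd}&\text{if }\mu=d,\\ \mu(n-\mu)/(d-\mu)&\text{if }\mu<d.\end{cases}
\end{align*}
\end{theorem}

\begin{proof}
Let $\mathcal D$ consist of the words $u=(a_0(\alpha),\dots,a_{k-1}(\alpha))H$ with $a_i\in F[x]$ of degree at most $m-n$. It has $F$-codimension $k(n-1)$ in $\C^\perp$. The entries of such a word are
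\[
u_j=f_j(\alpha),\qquad f_j(x)=x^j\sum_i\zeta^{ij}a_i(x),\qquad\deg f_j<m.
\]
Note that $\Tr(\alpha^i)=0$ unless $m\mid i$, and that $m\ne0$ in $F$.

\emph{The basis $\B_0$.} Up to order and nonzero scalars, the functionals $\Tr(\alpha^t\,\cdot\,)$ read off the coefficients of $f_j$. Let the $a_i$ use only exponents congruent to $0,\dots,\mu-1$ modulo $n$. For each $s$, the coefficient of $x^s$ in $f_j$ then vanishes outside a fixed set of $\mu$ indices $j$. So one pattern contains all these words, which gives the first bound.

\emph{The basis $\B_1$.} Here $\Tr(b_tu_j)=f_j(\gamma^t)$. If $a_i=0$ for all $i\ge\mu$, then $\Tr(b_tu)$ lies in the span of the $\mu$ vectors $(\zeta^{ij}\gamma^{tj})_j$ with $0\le i<\mu$. This gives the second bound.

\emph{The basis $\B_2$.} Put $p_u(x)=\sum_{i<k}\sum_{r<m}a_i(\gamma^r)x^{r+mi}$. The map $u\mapsto p_u$ is $F$-linear and injective, and $\deg p_u<mk$. Since $\gamma^{m^2}=1$,
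\begin{equation}\label{frs}
\Tr(b'_tu_j)=\sum_{r,i}\zeta^{rt}\gamma^{rj}\zeta^{ij}a_i(\gamma^r)=p_u(\gamma^{mt+j}).
\end{equation}
Thus, in this basis, $\mathcal D$ is a subcode of a folded Reed--Solomon code.

Fix a pattern and let $\ell=\dim(\LL(\bV)\cap\mathcal D)$, so that $\dim\LL(\bV)\le\ell+k(n-1)$. We claim that
\begin{equation}\label{wr}
m(n-\mu)(\ell-\mu)\le\ell(mk-\ell).
\end{equation}
This is equivalent to $\ell^2+m(d-\mu)\ell\le m\mu(n-\mu)$, which gives the third bound.

To prove \eqref{wr} we may assume $\ell>\mu$. Let $p_1,\dots,p_\ell$ be a basis of the corresponding space of polynomials, and let
\[
\Delta(x)=\det\big(p_a(\gamma^bx)\big)_{1\le a\le\ell,\ 0\le b<\ell}.
\]
A change of the $p_a$ to another basis multiplies $\Delta$ by a nonzero constant. Choose them with distinct degrees. The leading coefficient of $\Delta$ is then a nonzero multiple of the Vandermonde determinant of the distinct elements $\gamma^{\deg p_a}$. Hence $\Delta\ne0$ and $\deg\Delta\le\ell mk-\binom{\ell+1}2$. Choosing them with distinct orders at $0$ shows that $x^{\binom\ell2}$ divides $\Delta$. So $\Delta$ has at most $\ell(mk-\ell)$ nonzero roots, counted with multiplicity.

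In $\mathbb Z/m^2\mathbb Z$, consider the disjoint blocks $J_t=\{mt,\dots,mt+n-1\}$ and the windows $I_s=\{s,\dots,s+\ell-1\}$. At $x=\gamma^s$ the columns of the matrix are indexed by $I_s$. By \eqref{frs}, those in $J_t$ have rank at most $\mu$. The multiplicity of $\gamma^s$ as a root is at least the corank of the matrix, and hence at least $\sum_t\max\{|I_s\cap J_t|-\mu,0\}$.

Call $\mu+1$ consecutive elements of a block a \emph{run}. The last sum is at least the number of runs contained in $I_s$. There are $m(n-\mu)$ runs, and each lies in $\ell-\mu$ windows. Summing over $s$ proves \eqref{wr}.
\end{proof}

For example, take $q=65537$, $m=256$, $n=4$ and $k=\mu=2$. The secret has $512$ symbols. The same code leaks at least $252$ of them in $\B_0$, at least $506$ in $\B_1$, and at most $38$ in $\B_2$.

\section{Security Analysis}

We now turn to arbitrary MRD codes over arbitrary finite fields. We first show that a basis with large leakage always exists, and then study a typical basis.

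\subsection{Proof of Linear Leakage for Some Basis}

\begin{theorem}\label{bad}
Every $[n,d]$ MRD code $\C$ has a basis $\B$ with $\Lambda_1(\C,\B)\ge\lfloor m/(d+1)\rfloor$.
\end{theorem}

\begin{proof}
Choose a nonzero $u\in\C^\perp$ whose last $k-1$ entries vanish. The $F$-span $\Omega\subseteq K$ of its entries has dimension at most $d+1$. Suppose that $\Sigma\subseteq K$ is an $F$-subspace of dimension at most $m-d-1$. At most $(|\Sigma|-1)(|\Omega|-1)<q^m-1$ elements $x\in K^\times$ satisfy $x\Omega\cap\Sigma\ne0$. We can therefore choose $x_1,\dots,x_p\in K^\times$ one at a time, with $p=\lfloor m/(d+1)\rfloor$, so that the sum of the $x_i\Omega$ is direct.

Let $\B^*$ contain a basis of each $x_i\Omega$. The words $x_iu\in\C^\perp$ then have their nonzero coordinates in disjoint sets of slots. One pattern with $\mu=1$ contains them all.
\end{proof}

\subsection{Counting for a Random Basis}

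From now on $q,n,k$ are fixed and $m\to\infty$. All constants depend only on $q,n,k$, and all estimates are uniform in $\C$. The basis $\B$ is uniformly random, and hence so is $\B^*$.

We compute with independent uniform $\beta_1,\dots,\beta_m\in K$, defining $\LL(\bV)$ by the same formula. Write $\Pr^*$ and $\mathbb E^*$ for this model. The $\beta_t$ form a basis with probability greater than $1/4$, and that basis is uniform. So every event satisfies
\begin{equation}\label{transfer}
\Pr(\,\cdot\,)\le4\,{\Pr}^*(\,\cdot\ \text{and the $\beta_t$ form a basis}).
\end{equation}

Let $\mu\le d$. For $M\in F^{r\times n}$ put $g(M)=MG^T\in P^r$, and let $V^r$ be the space of $r\times n$ matrices with rows in $V$. An \emph{$r$-array} for $\bV$ is a tuple $\bM=(M_1,\dots,M_m)$ with $M_t\in V_t^r$. Let $Z(\bM)\subseteq P^r$ be the $K$-span of the $g(M_t)$. We call $\bM$
\begin{itemize}
\item \emph{leaked} if $\sum_t\beta_tg(M_t)=0$;
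\item \emph{independent} if no nonzero $a\in F^r$ satisfies $aM_t=0$ for all $t$;
\item \emph{spanning} if $Z(\bM)=P^r$.
\end{itemize}
Leaked $r$-arrays are the $r$-tuples of elements of $\LL(\bV)$. An independent one exists exactly when $\dim\LL(\bV)\ge r$. Spanning arrays are independent.

Each $Z(\bM)$ is spanned by the images of $nr$ matrices in $F^{r\times n}$, so at most $q^{n^2r^2}$ such spaces occur. For a $K$-subspace $Z\subseteq P^r$, let $Z_V$ be the $K$-span of $Z\cap g(V^r)$. The \emph{defect} of $Z$ at $V$ is
\[
\delta_V(Z)=\dim_K(Z/Z_V)=\dim_KZ-\dim_F\{M\in V^r:g(M)\in Z\}.
\]
The two expressions agree by \eqref{mrd}.

\begin{lemma}\label{first}
An array $\bM$ is leaked with $\Pr^*$-probability $q^{-m\dim Z(\bM)}$. For given $\bV$ and $Z$, the expected number of leaked arrays with $Z(\bM)=Z$ is at most $q^{-\sum_t\delta_{V_t}(Z)}\le1$.
\end{lemma}

\begin{proof}
The sum $\sum_t\beta_tg(M_t)$ is uniform on $Z(\bM)$. There are $q^{\dim Z-\delta_{V_t}(Z)}$ choices of $M_t$ with $g(M_t)\in Z$.
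\end{proof}

The next lemma is where security against fixed links enters.

\begin{lemma}\label{static}
Suppose that the $\beta_t$ form a basis and that $\bM$ is an independent leaked $r$-array. Let $Z'\subseteq Z(\bM)$ have codimension at most $c$, and let $Y\subset F^n$ have dimension less than $d$. Then
\[
\dim_F\{a\in F^r:aZ'\subseteq P_Y\}\le\mu c.
\]
\end{lemma}

\begin{proof}
Choose at most $c$ of the $M_t$ whose images span $Z(\bM)$ modulo $Z'$. Each has rank at most $\mu$. If the bound fails, some $a\ne0$ with $aZ'\subseteq P_Y$ annihilates all of them. Then $aZ(\bM)\subseteq P_Y$, so $aM_t\in Y$ for every $t$ by \eqref{proper}. Thus $(aM_t)_t$ belongs to $\LL(Y,\dots,Y)=0$, contradicting independence.
\end{proof}

\subsection{Subspaces of Small Defect}

In this subsection and the next, $\mu=d$. Write $\G=\G_d$ and $N=N_d$. By Lemma~\ref{first}, spaces of large defect contribute little, so we describe those of small defect.

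Let $V\in\G$ have basis $v_1,\dots,v_d$. Then $g(v_1),\dots,g(v_d)$ is a $K$-basis of $P$. Define the semilinear bijection
\[
\sigma_V\Big(\sum_ix_ig(v_i)\Big)=\sum_ix_i^qg(v_i),
\]
and let it act on $P^r$ row by row. Its fixed set is $g(V^r)$. A $K$-subspace is preserved by $\sigma_V$ exactly when it is spanned by fixed vectors. This is Galois descent, and it follows from uniqueness of the reduced echelon form.

For a nonempty $\V\subseteq\G$, call a $K$-subspace \emph{$\V$-stable} if every $\sigma_V$ with $V\in\V$ preserves it. Equivalently, it is a submodule for the ring $R_\V\subseteq\operatorname{End}_F(P)$ generated by $K$ and these $\sigma_V$.

\begin{lemma}\label{core}
Every $K$-subspace $Z\subseteq P^r$ contains a $\V$-stable subspace of codimension at most $d^4\delta$, where $\delta=\sum_{V\in\V}\delta_V(Z)$.
\end{lemma}

\begin{proof}
Fix $V_0\in\V$, and put $\sigma=\sigma_{V_0}$ and $Z_0=Z_{V_0}$. For $T\in\operatorname{End}_K(P)$, let $\ex(T)$ be the codimension of $\{z\in Z_0:Tz\in Z_0\}$ in $Z_0$. Then
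\[
\ex(TT')\le\ex(T)+\ex(T'),\qquad\ex(\sigma T\sigma^{-1})=\ex(T).
\]
For $V\in\V\setminus\{V_0\}$, the map $\tau_V=\sigma_V\sigma^{-1}$ is $K$-linear. It sends $\sigma(Z_0\cap Z_V)$, which has codimension at most $\delta_V(Z)$ in $Z_0$, into $Z$. Hence $\ex(\tau_V)\le\delta_V(Z)+\delta_{V_0}(Z)\le\delta$.

Let $\mathcal A\subseteq\operatorname{End}_K(P)$ be the unital $K$-algebra generated by all $\sigma^j\tau_V\sigma^{-j}$. The span of the words of length at most $i$ in these generators grows strictly with $i$ until it equals $\mathcal A$. So $\mathcal A$ has a basis of at most $d^2$ words, each of length at most $d^2-1$. The space
\[
Z^\circ=\{z\in Z_0:\mathcal Az\subseteq Z_0\}
\]
therefore has codimension at most $\delta+d^2(d^2-1)\delta\le d^4\delta$ in $Z$. It is preserved by $\mathcal A$, and by $\sigma$ because $\sigma$ normalizes $\mathcal A$. Thus it is preserved by every $\sigma_V=\tau_V\sigma$.
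\end{proof}

\begin{lemma}\label{structure}
Let $|\V|\ge2$, $Y=\bigcap_{V\in\V}V$ and $Q=P/P_Y$.
\begin{enumerate}
\item[(i)] $Q$ is a simple $R_\V$-module. A $\V$-stable subspace of $P^r$ that maps onto $Q^r$ equals $P^r$.
\item[(ii)] $E=\operatorname{End}_{R_\V}(Q)$ is a field of degree $e\le d$ over $F$. If $e\ge2$, then $|\V|^e<N$.
\item[(iii)] Every submodule of $Q^r$ has the form $\{z:az=0\text{ for all }a\in A\}$ for an $E$-subspace $A\subseteq E^r$.
\item[(iv)] If $\V=\G$, then $Q=P$ and $E=F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The space $P_Y$ is stable and proper. Let $Z\subsetneq P$ be stable. For each $V\in\V$, descent gives $\dim_F(g^{-1}(Z)\cap V)=\dim_KZ$. By \eqref{proper}, $g^{-1}(Z)\subseteq V$. Hence $g^{-1}(Z)\subseteq Y$ and $Z\subseteq P_Y$. So $P_Y$ is the unique maximal submodule of $P$. It follows that $Q$ is simple and that $P_Y^r$ is the radical of $P^r$. The second assertion is Nakayama's lemma.

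(ii) By Schur's lemma and Wedderburn's theorem, $E$ is a finite field containing $F$. Put $d'=d-\dim Y$. Extending a basis of $Y$ to one of $V$ shows that the fixed set of $\sigma_V$ in $Q$ is the image $\bar V$ of $g(V)$, which has $F$-dimension $d'$. Since $E$ commutes with $\sigma_V$, the set $\bar V$ is an $E$-subspace. Thus $d'=ea$ for an integer $a\ge1$, and $e\le d$.

By \eqref{proper}, the spaces $\bar V$ are distinct. Their sum is an $E$-space of $F$-dimension at most $n-\dim Y=d'+k$. Write its $E$-dimension as $a+b$, so that $b\ge1$ and $eb\le k$. Put $f(i)=(q^{eb+i}-1)/(q^i-1)$. Counting $a$-dimensional $E$-subspaces gives $|\V|\le\prod_{j=1}^af(ej)$. The function $f$ is strictly decreasing, so for $e\ge2$,
\[
|\V|^e\le\prod_{j=1}^af(ej)^e<\prod_{i=1}^{d'}f(i)\le\prod_{i=1}^d\frac{q^{k+i}-1}{q^i-1}=N.
\]

(iii) Every quotient of $Q^r$ is a direct sum of copies of $Q$. So every submodule is an intersection of kernels of homomorphisms $Q^r\to Q$. These are the maps $z\mapsto az=\sum_ia_iz_i$ with $a\in E^r$.

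(iv) Here $Y=0$, and $|\V|=N$ forces $e=1$ by (ii).
\end{proof}

\subsection{Proof of the Square-Root Law for $\mu=n-k$}

Put $\lambda=\log_qN$. We begin with the upper bound.

\begin{lemma}\label{upper}
There is a constant $C$ such that $\Pr(\Lambda_d\ge\lceil\sqrt{m\lambda}\,\rceil+C)\to0$.
\end{lemma}

\begin{proof}
Let $\ell=\lceil\sqrt{m\lambda}\,\rceil+C$, with the positive integer $C$ chosen below, and take $m$ so large that $\ell^2\le2m\lambda$. Choose $\eta>0$ with
\[
(1+\eta)^d<\frac N{N-1},\qquad(1+\eta)^{4n^2}<N.
\]
Then choose $0<\varepsilon<1/N$ so that $\sum_{i\le\varepsilon Nm}\binom miN^i\le(1+\eta)^m$ for all $m$. For a pattern $\bV$, let $\V$ be the nonempty set of subspaces occurring in at least $\varepsilon m$ slots. At most $(|\V|(1+\eta))^m$ patterns have a given $\V$.

\emph{Case 1: $|\V|=1$.} By Lemma~\ref{first}, $\mathbb E^*q^{r\dim\LL(\bV)}\le q^{n^2r^2}$ for every $r$. With $r=\lfloor\ell/(2n^2)\rfloor$, Markov's inequality gives
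\[
{\Pr}^*(\dim\LL(\bV)\ge\ell)\le q^{-r\ell/2}\le N^{-m/(4n^2)}q^{\ell/2}.
\]
There are at most $N(1+\eta)^m$ such patterns, so their total contribution tends to zero.

\emph{Case 2: $|\V|\ge2$.} Put $C_1=(2n^2+1)\lambda+1$. Call an outcome \emph{exceptional} if some pattern has a leaked $\ell$-array with $\sum_t\delta_{V_t}(Z(\bM))>C_1m$. By Lemma~\ref{first}, this has $\Pr^*$-probability at most $N^mq^{n^2\ell^2-C_1m}\le q^{-m}$.

Suppose that the $\beta_t$ form a basis, that the outcome is not exceptional, and that $\dim\LL(\bV)\ge\ell$. Take an independent leaked $\ell$-array $\bM$. Then $\sum_{V\in\V}\delta_V(Z(\bM))\le C_1/\varepsilon$. By Lemma~\ref{core}, $Z(\bM)$ contains a $\V$-stable subspace $Z^\circ$ of codimension at most $c=\lceil d^4C_1/\varepsilon\rceil$. The constant $c$ does not depend on $C$, and we set $C=dc+1$.

Use the notation of Lemma~\ref{structure}. Let $A\subseteq E^\ell$ be the annihilator of the image of $Z^\circ$ in $Q^\ell$, and let $j=\dim_E(E^\ell/A)$. Lemma~\ref{static} gives
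\[
\ell-ej\le\dim_F(A\cap F^\ell)\le dc.
\]
Hence $j\ge r:=\lceil(\ell-dc)/e\rceil$. Note that $r$ depends on the pattern but not on the $\beta_t$.

The image of $F^\ell$ spans $E^\ell/A$ over $E$. So the preimage in $F^\ell$ of an $i$-dimensional $E$-subspace of $E^\ell/A$ has $F$-codimension at least $j-i$. Choosing rows one at a time, we find at least
\[
q^{r\ell}\prod_{i=0}^{r-1}(1-q^{i-j})>q^{r\ell}/4
\]
matrices $\Phi\in F^{r\times\ell}$ whose rows are $E$-independent modulo $A$. For each of them, $\Phi Z^\circ$ is stable, and no nonzero vector of $E^r$ annihilates its image in $Q^r$. By Lemma~\ref{structure}(iii) and (i), $\Phi Z^\circ=P^r$. Thus $(\Phi M_t)_t$ is a spanning leaked $r$-array. Distinct $\Phi$ give distinct arrays, because $\bM$ is independent.

We have shown that $\bV$ has at least $q^{r\ell}/4$ spanning leaked $r$-arrays. By Lemma~\ref{first}, their expected number is at most $1$. Since $\ell(\ell-dc)\ge m\lambda+\ell$, this event has $\Pr^*$-probability at most
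\[
4q^{-r\ell}\le4N^{-m/e}q^{-\ell/e}.
\]
At most $N^m$ patterns have $e=1$, and together they contribute at most $4q^{-\ell}$. For each of the boundedly many $\V$ with $e\ge2$, Lemma~\ref{structure}(ii) gives
\[
\big(|\V|(1+\eta)\big)^e\le(N-1)(1+\eta)^d<N,
\]
so the patterns with that $\V$ contribute $o(1)$. The lemma now follows from \eqref{transfer}.
\end{proof}

For the lower bound, we let the eavesdropper follow a prescribed schedule in $O(\sqrt m)$ slots. This costs only $O(1)$ symbols, and it controls the correlations that come from the structure of $\C$.

\begin{lemma}\label{lower}
There is a constant $C$ such that $\Pr(\Lambda_d<\lfloor\sqrt{m\lambda}\rfloor-C)\to0$.
\end{lemma}

\begin{proof}
Put $\kappa_0=1-1/(2N^2)$, and choose $0<\theta<1$ with $q^{2\theta\lambda}\kappa_0^{1/2}<1$. Set
\[
C_2=n^2d^4,\qquad D=\lceil4C_2/\theta\rceil,\qquad C_3=2nC_2+D,\qquad C=\lceil(NC_3\lambda+1)/2\rceil.
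\]
Let $\ell=\lfloor\sqrt{m\lambda}\rfloor-C$, $h=C_3\ell$ and $m_0=m-Nh$. For large $m$,
\begin{equation}\label{room}
m_0\ge m/2,\qquad m_0\lambda\ge(\ell+C)^2-NC_3\lambda\ell\ge\ell^2+\ell.
\end{equation}
Reserve $h$ slots for each $V\in\G$, and consider the $N^{m_0}$ patterns that take the value $V$ in the slots reserved for it. Let $\xi$ count the pairs $(\bV,\bM)$ in which $\bV$ is such a pattern and $\bM$ is a spanning leaked $\ell$-array for it. If $\xi>0$, then $\dim\LL(\bV)\ge\ell$ for some $\bV$. By \eqref{transfer} and Chebyshev's inequality, it suffices to prove
\[
\mathbb E^*\xi\ge(1-o(1))N^{m_0},\qquad\mathbb E^*\xi^2\le(1+o(1))N^{2m_0}.
\]

\emph{First moment.} Each pattern has $q^{md\ell}$ arrays. An array is spanning if its matrices in the slots reserved for one $V$ span $V^\ell$. This fails for at most a fraction $q^{d\ell-h}=o(1)$ of the arrays. Each spanning array is leaked with probability $q^{-md\ell}$, which gives the first estimate.

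\emph{Second moment.} Given spanning arrays $\bM$ and $\bM'$, stack $M_t$ above $M'_t$. Let $Z\subseteq P^{2\ell}$ be the span of the images of these $2\ell\times n$ matrices. Both arrays are leaked with probability $q^{-m\dim Z}$. Define
\begin{align*}
\mathcal M(Z)&=\{M\in F^{2\ell\times n}:g(M)\in Z\},\\
\delta_{V,V'}(Z)&=\dim_KZ-\dim_F\big(\mathcal M(Z)\cap(V^\ell\times V'^{\,\ell})\big).
\end{align*}
By \eqref{mrd}, $\delta_{V,V'}(Z)\ge0$, and clearly $\delta_{V,V}=\delta_V$. Put
\[
\delta(Z)=\sum_{V\in\G}\delta_V(Z),\qquad\kappa(Z)=\frac1{N^2}\sum_{V,V'\in\G}q^{-\delta_{V,V'}(Z)}\le1.
\]
Counting slot by slot, as in Lemma~\ref{first}, gives
\begin{equation}\label{second}
N^{-2m_0}\,\mathbb E^*\xi^2\le\sum_Zq^{-h\delta(Z)}\kappa(Z)^{m_0},
\end{equation}
where $Z$ runs over the spaces arising from two spanning arrays.

Fix such a $Z$. Write $\delta=\delta(Z)$, $A=\{a\in F^{2\ell}:aZ=0\}$ and $i=\dim A$. Both arrays are independent, so $A$ meets $F^\ell\times0$ and $0\times F^\ell$ trivially. In particular, $i\le\ell$. Let $\mathcal M_A$ be the space of matrices in $F^{2\ell\times n}$ annihilated by $A$. It contains $\mathcal M(Z)$, and we claim that
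\begin{equation}\label{close}
\dim_F\big(\mathcal M_A/\mathcal M(Z)\big)\le C_2\delta.
\end{equation}
By Lemma~\ref{core} and Lemma~\ref{structure}(iii),(iv), $Z$ contains a subspace of codimension at most $d^4\delta$ that is the annihilator in $P^{2\ell}$ of some $A'\subseteq F^{2\ell}$. Necessarily $A'\supseteq A$. Choose at most $d^4\delta$ matrices of $\mathcal M(Z)$ whose images span $Z$ modulo this subspace. A vector of $A'$ that annihilates them lies in $A$. Hence $\dim(A'/A)\le nd^4\delta$. Since $\mathcal M(Z)\supseteq\mathcal M_{A'}$, this proves \eqref{close}.

We draw two consequences. First, $Z$ is determined by $\mathcal M(Z)$, which is cut out of $\mathcal M_A$ by $C_2\delta$ linear equations. So at most $q^{2n\ell C_2\delta}$ spaces $Z$ have given $A$ and $\delta$, and
\begin{equation}\label{weight}
\sum_{Z\text{ with given }A,\delta}q^{-h\delta}\le q^{-D\ell\delta}.
\end{equation}
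Second, $g(\mathcal M_A)$ spans a space of dimension $(2\ell-i)d$, so $\dim Z\ge(2\ell-i)d-C_2\delta$. Both projections $A\to F^\ell$ are injective. Hence a basis of $A$ defines a surjection $V^\ell\times V'^{\,\ell}\to(V+V')^i$, and this surjection vanishes on the elements of $\mathcal M(Z)$. If $V\ne V'$, its kernel has dimension at most $2\ell d-i(d+1)$. Therefore
\begin{equation}\label{cross}
\delta_{V,V'}(Z)\ge i-C_2\delta\qquad(V\ne V').
\end{equation}

There are at most $4q^{i(2\ell-i)}\le4q^{\ell^2}$ spaces $A$ of dimension $i$. Using \eqref{weight}, we bound the sum in \eqref{second} in four cases.

\emph{Case 1: $i=0$.} The contribution is at most $\sum_{\delta\ge0}q^{-D\ell\delta}=1+o(1)$.

\emph{Case 2: $1\le i\le\theta\ell$.} Some $\delta_{V,V'}(Z)$ is positive. This is clear if $\delta\ge1$, and follows from \eqref{cross} if $\delta=0$. Thus $\kappa(Z)\le\kappa_0$, and the contribution is at most $8\ell q^{2\theta\ell^2}\kappa_0^{m/2}$. This is $o(1)$ by $\ell^2\le m\lambda$ and the choice of $\theta$.

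\emph{Case 3: $i>\theta\ell$ and $\delta>\theta\ell/(2C_2)$.} The contribution is at most
\[
8\ell q^{\ell^2-D\theta\ell^2/(2C_2)}\le8\ell q^{-\ell^2}=o(1).
\]

\emph{Case 4: $i>\theta\ell$ and $\delta\le\theta\ell/(2C_2)$.} By \eqref{cross}, $\kappa(Z)\le1/N+q^{-\theta\ell/2}$. Since $mq^{-\theta\ell/2}\to0$, we get $\kappa(Z)^{m_0}\le(1+o(1))N^{-m_0}$. By \eqref{room}, the contribution is $O(\ell q^{\ell^2}N^{-m_0})=O(\ell q^{-\ell})$.

The right side of \eqref{second} is thus at most $1+o(1)$, as required.
\end{proof}

Lemmas~\ref{upper} and~\ref{lower} give the main result.

\begin{theorem}\label{main}
Fix a prime power $q$ and integers $1\le k<n$. There are a constant $C$ and a sequence $\epsilon_m\to0$ with the following property. For every $m\ge n$ and every $\mathbb F_{q^m}$-linear $[n,n-k]$ MRD code $\C$, all but a fraction at most $\epsilon_m$ of the bases $\B$ satisfy
\[
\Big|\Lambda_{n-k}(\C,\B)-\sqrt{m\log_qN_k}\,\Big|\le C.
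\]
\end{theorem}

For instance, with $q=2$, $n=2$ and $k=1$, the secret has $m$ bits, and a typical basis leaks $\sqrt{m\log_23}+O(1)$ of them.

\subsection{Other Numbers of Tapped Links}

Fixed links reveal exactly $m\max\{\mu-d,0\}$ symbols, by the duality in the proof of Lemma~\ref{leak}. For $\mu\ne d$ and a typical basis, re-selection adds only a bounded amount.

\begin{theorem}\label{other}
Fix $q,n,k$. Uniformly over all $\mathbb F_{q^m}$-linear $[n,d]$ MRD codes $\C$, all but a fraction of the bases that is exponentially small in $m$ satisfy
\begin{align*}
\mu&\le\Lambda_\mu(\C,\B)\le\mu\log_qN_\mu&&(1\le\mu<d),\\
n-\mu&\le\Lambda_\mu(\C,\B)-m(\mu-d)\le(n-\mu)\log_qN_\mu&&(d<\mu<n).
\end{align*}
\end{theorem}

\begin{proof}
By \eqref{dual}, the second line follows from the first applied to $\C^\perp$. Let $\mu<d$. The lower bound is in Lemma~\ref{leak}.

Put $\ell=\lfloor\mu\log_qN_\mu\rfloor+1$. If $\Lambda_\mu\ge\ell$, some pattern has an independent leaked $\ell$-array $\bM$. Let $Z=Z(\bM)$. For each $V\in\G_\mu$, apply Lemma~\ref{static} with $Y=V$ and $Z'=Z_V$. Every $a\in F^\ell$ satisfies $aZ_V\subseteq P_V$, so $\delta_V(Z)\ge\ell/\mu$. Lemma~\ref{first} and \eqref{transfer} now give
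\[
\Pr(\Lambda_\mu\ge\ell)\le4q^{n^2\ell^2}\big(N_\mu q^{-\ell/\mu}\big)^m.
\]
Here $\ell$ is a constant and $N_\mu q^{-\ell/\mu}<1$.
\end{proof}

\section{Conclusion}

Once the eavesdropper may re-select her links, the basis of the extension field becomes a security parameter. Every MRD code has a basis with leakage linear in the packet length. For fixed $q,n,k$, almost every basis has leakage $\sqrt{m\log_qN_k}+O(1)$ to $n-k$ links and bounded leakage to fewer links. For $q\equiv1\pmod{m^2}$, one Gabidulin code has explicit bases with linear leakage and with at most square-root leakage.

Theorem~\ref{main} concerns typical bases, and we have not determined the minimum of the leakage over all bases. We also do not know an explicit basis with leakage $O(\sqrt m)$ when $q$ is fixed and $m$ grows.

\end{document}
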